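# The Exact Power of the Logarithm for Adaptive Multi-Objective Ride-Matching in Repeated Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Cheung, Teo and Wang proved that their adaptive matching policy approaches the compromise solution of a $K$-objective ride-matching problem with regret $O(\log T/T)$. We determine how far this bound can be improved when the same scenario recurs in every period, rewards are nonnegative, and the target is the utopia point. For each fixed $K\ge3$, the worst-case regret of the policy is
$$\frac{(\log T)^{a_K+o(1)}}{T},\qquad a_K=\frac{\kappa}{\kappa+2},\qquad \kappa=\Big\lfloor\frac{(K-1)^2}{4}\Big\rfloor .$$
With three objectives the exponent is $1/3$. The hard markets depend on $T$ and use general pair-dependent rewards. For $K=3,4$ the lower bound involves no ties after the first period. For $K\ge5$ the matching lower bound uses unfavorable tie-breaking.

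*Key words:* Multi-objective Optimization; Ride-Matching; Compromise Solution; Frank–Wolfe Method; Lower Bound

## 1. Introduction

A ride-sourcing platform judges its dispatch decisions by several criteria at once. The adaptive matching (AM) policy of Lyu et al. (2019) weights each criterion by its average shortfall from a target, called its debt, and solves one weighted matching problem per period. Their Theorem 1 bounds the regret, measured in squared distance to the target, by $\Delta^2(1+\log T)/T$. Here $\Delta$ is the scale of the rewards.

The logarithm has two possible causes: the platform must learn an unknown distribution, and the policy is greedy. We isolate the second by studying *repeated markets*, in which every period presents the same scenario. There is then nothing to learn, and a policy that plans ahead has regret $O(1/T^2)$. We take the utopia point as the target, so the benchmark is the compromise solution.

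The paper makes three contributions.

1. **The AM policy has no uniform $O(1/T)$ guarantee, even without randomness.** For every $K\ge3$ and large $T$, we construct a repeated market and a run with regret $\Omega(\Delta^2(\log T)^{1-2/K}/T)$. Every decision after the first is the unique optimum.
2. **From five objectives on, worse runs exist.** A second construction, which uses tie-breaking, raises the exponent to $a_K$.
3. **The exponent $a_K$ is optimal.** In every repeated market and under any tie-breaking, the regret is at most $\Delta^2(\log T)^{a_K+o(1)}/T$.

| Number of objectives $K$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Exponent $a_K$ | 1/3 | 1/2 | 2/3 | 3/4 | 9/11 |

In our examples every objective depends on the matched pair. The theorem of Lyu et al. covers such objectives, although their experiments use a more special form.

Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Sections 4 and 5 prove the lower and upper bounds. Section 6 concludes.

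## 2. Literature Review

Three lines of work bear on the question.

**Online Optimization with Vector Rewards.** The AM policy is a relative of the approachability strategy of Blackwell (1956), whose argument gives regret $O(1/T)$ for attainable targets. In a related wireless scheduling model, Neely (2020) proved an $\Omega(\log T/T)$ lower bound for all policies that do not know the state distribution. His proof reduces the problem to statistical estimation, so it does not apply to repeated markets.

**Frank–Wolfe and Herding.** In our setting the AM policy is the Frank–Wolfe method with step size $1/(t+1)$ applied to a squared distance. This iteration is also known as herding (Welling 2009, Bach et al. 2012). The standard uniform guarantee for this step size is $O(\log T/T)$ (Freund and Grigas 2016). Harks (2026) proved that on a fixed polytope the distance to the solution is $O(1/T)$, with an instance-dependent constant. Our hard markets must therefore depend on $T$. Halbey et al. (2026) give fixed-dimensional lower bounds for line search on strongly convex sets.

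For the iteration studied here in fixed dimension, we know of no earlier lower bound above order $1/T$ and no uniform upper bound below order $\log T/T$.

**Logarithmic Factors and Dimension.** The last iterate of the subgradient method loses a logarithm in high dimension (Harvey et al. 2019). For constant step sizes, Beretta et al. (2026) showed that the loss disappears in fixed dimension. In our problem a fractional power survives. Lemma 4 below adapts their argument, based on last visits and pairwise obtuse vectors, to a time-varying function. Claim 2 borrows the square-root discretization of convex surfaces from Dudley (1974) and Bronshtein and Ivanov (1975).

## 3. Problem Description and Formulation

A repeated market is the model of Lyu et al. with a one-point scenario distribution. It is described by the finite set $\mathcal H\subset\mathbb R^K_{\ge0}$ of reward vectors of the feasible matchings. The utopia point $U$ has coordinates $U_k=\max_{h\in\mathcal H}h_k$. Their constant $\Delta$ equals the Euclidean norm $|U|$, which we assume is positive.

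The *debt* of a matching is $\alpha=U-h\ge0$. The compromise solution has debt $w^*$, the point of least norm in the convex hull of the debts.

Let $z_t$ be the sum of the debts of the first $t$ periods. At *time* $t=0,1,\dots$, that is, in period $t+1$, the AM policy selects a debt minimizing $\langle z_t,\alpha\rangle$. Since $z_0=0$, the first decision is arbitrary. We call any such sequence of decisions a *run*, and define
$$\mathrm{Reg}(T)=|z_T/T|^2-|w^*|^2,\qquad \mathcal E_K(T)=\sup\frac{T\,\mathrm{Reg}(T)}{\Delta^2}.$$
The supremum is over all repeated markets with $K$ objectives and all runs. The bound of Lyu et al. reads $\mathcal E_K(T)\le1+\log T$.

**Theorem 1.** *Fix $K\ge3$ and $\zeta>0$. There are constants $c_K,C_{K,\zeta}>0$ such that, for all sufficiently large $T$,*
$$c_K(\log T)^{a_K}\le\mathcal E_K(T)\le C_{K,\zeta}(\log T)^{a_K+\zeta}.$$

If $w^*=0$, the selected debt satisfies $\langle z_t,\alpha\rangle\le0$. Then $|z_T|^2\le T\Delta^2$ and $T\,\mathrm{Reg}(T)\le\Delta^2$. From now on assume $d:=|w^*|>0$, and put $e_0=w^*/d$ and $m=K-1$.

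Write each debt as $w^*+s+\gamma e_0$, with $s\in e_0^\perp\cong\mathbb R^m$, and call $(s,\gamma)$ an *option*. Minimality of $w^*$ gives $\gamma\ge0$. Let $(s_t,\gamma_t)$ be the option selected at time $t$. Then $z_t=Y_t+\tau_te_0$, where
$$Y_t=\sum_{u<t}s_u,\qquad \Gamma_t=\sum_{u<t}\gamma_u,\qquad \tau_t=td+\Gamma_t .$$
The policy minimizes the *score* $\langle Y_t,s\rangle+\tau_t\gamma$, and
$$T\,\mathrm{Reg}(T)=2d\,\Gamma_T+\frac{|Y_T|^2+\Gamma_T^2}{T}.\tag{1}$$

By Carathéodory's theorem, $w^*$ is a mixture of at most $K$ debts with $\gamma=0$. Rounding their frequencies gives a schedule with regret at most $K^2\Delta^2/T^2$. Theorem 1 therefore measures the cost of the greedy rule itself.

## 4. Lower Bounds for the Adaptive Matching Policy

Unless stated otherwise, constants in this section depend only on $K$.

### 4.1. Building the Markets

The first lemma lets us prescribe the options freely. We describe them by pairs $(s,g)$, where $g=d\gamma$ is called the *loss*.

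**Lemma 1.** *Let $\mathcal O\subset\mathbb R^m\times[0,1]$ be finite and contain $(0,0)$. Let $\rho\ge1+\max_{(s,g)\in\mathcal O}|s|$ and $d=2\sqrt K\rho$. There is a repeated market with $\Delta=13\sqrt K\rho$ that has one passenger, one driver for each member of $\mathcal O$, and $K$ further drivers, with the following property. If the first decision is in $\mathcal O$, then at each time $t\ge1$ the optimal decisions are exactly the members of $\mathcal O$ minimizing*
$$\langle Y_t,s\rangle+\sigma_tg,\qquad \sigma_t=t+d^{-2}\sum_{u<t}g_u\in[t,2t].$$
*Moreover, $T\,\mathrm{Reg}(T)\ge2\sum_{t<T}g_t$.*

*Proof.* Take $e_0=\mathbf 1/\sqrt K$ and $U=13\rho\mathbf 1$. Give the driver $(s,g)$ the debt $(d+g/d)e_0+s$, whose coordinates lie in $[\rho,3\rho]$. Give the $k$th further driver debt $0$ in coordinate $k$ and $13\rho$ in the other coordinates. The empty matching has debt $U$. The rewards $U-\alpha$ are nonnegative, and their utopia point is $U$. Every debt satisfies $\langle e_0,\alpha\rangle\ge d$, and $de_0$ is itself a debt. Hence $w^*=de_0$.

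While only members of $\mathcal O$ have been used, each coordinate of $z_t$ is at most $3/4$ of the coordinate sum $S$. Members of $\mathcal O$ then have $\langle z_t,\alpha\rangle\le3\rho S$, and all other decisions have $\langle z_t,\alpha\rangle\ge13\rho S/4$. The remaining statements follow from $\sigma_t=\tau_t/d$ and (1). ∎

Both constructions move the state among well-separated points on a slowly shrinking sphere. Fix integers $p\ge2$ and $q\ge0$ with $p+q=m$, and a constant $D\ge3$. Let $R$ be large, and set
$$n=\lfloor cR^{p-1}\rfloor\ge2,\qquad n'=\lfloor R^2/(4D)\rfloor,\qquad N=n^{q+1}n'\asymp R^{2+(p-1)(q+1)}.$$
For a small constant $c$, the positive orthant of $\mathbb R^p$ contains unit vectors $v_{j,l}$, for $0\le j\le q$ and $0\le l<n$, with pairwise squared distances at least $24D/R^2$. Define the *site* of level $j$ and index $i$ by
$$x_{j,i}=\Big(R-\frac{2D}{nR}\Big\lfloor \frac{i}{n^j}\Big\rfloor\Big)v_{j,\,i\bmod n},\qquad 0\le i<n^{j+1}n'.$$
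Sites have norms in $[R/2,R]$ and nonnegative inner products.

For $0\le k<N$, the *current index* at level $j$ is $i_j=\lfloor k/n^{q-j}\rfloor$. An object of level $j$ and index $i$ has *age* $i_j-i$. Write $\operatorname{gap}(x,x')=\langle x,x-x'\rangle$.

**Lemma 2.** *Fix $k$. Let $x=x_{j,i_j}$, and let $x'$ be another site, of age $a$.*

1. *If $a\ge2$, then $\operatorname{gap}(x,x')\ge-2Da$.*
2. *If $a\le1$ and the directions of $x$ and $x'$ differ, then $\operatorname{gap}(x,x')\ge D$.*
3. *If $a\le1$ and the directions agree, then $x'=x_{j,i}$ with $i\ge i_j+n$, and $\operatorname{gap}(x,x')\ge0$. If also $j=0$, then $\operatorname{gap}(x,x')\ge D$.*

*Proof.* If $v,v'$ are the two directions, then
$$\operatorname{gap}(x,x')=|x|(|x|-|x'|)+\tfrac12|x||x'||v-v'|^2.$$
All sites of age $0$ have the same norm, so the first term is at least $-2Da^+$. The second term is at least $3D$ when $v\ne v'$. In case 3 the indices agree modulo $n\ge2$, so $i\ge i_j+n$. For $j=0$ this gives $|x|-|x'|\ge2D/R$. ∎

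### 4.2. A Lower Bound without Ties

**Proposition 1.** *For $K\ge3$ and all large $T$, some repeated market has a run with $T\,\mathrm{Reg}(T)\ge c_K\Delta^2(\log T)^{1-2/K}$ in which the optimal decision is unique in periods $2,\dots,T$.*

*Proof.* Take $p=m$, $q=0$, $D=3$ and $\Lambda=100$. Choose $R$ so that $N\asymp R^K\asymp\log T$ and $\Lambda^N\le T$. Write $x_k=x_{0,k}$. Let $\lambda_k=\Lambda^{-(k+1)}$ for $k<N-1$, and let $\lambda_{N-1}=0$.

For a small $\delta>0$, let $\mathcal O$ consist of $(0,0)$, the first decision $(-\delta x_0,0)$, and
$$\begin{aligned}
\mathrm{out}_k&=\big((1+\delta)x_k,\ \delta\lambda_k\big),\\
\mathrm{back}_k&=\big(-(1+\delta)x_k,\ \lambda_k\big),\\
\mathrm{next}_k&=\big(-x_k-\delta x_{k+1},\ \lambda_k(1-\delta\operatorname{gap}(x_k,x_{k+1}))\big)\qquad(k<N-1).
\end{aligned}$$
Apply Lemma 1 with $\rho\in[3R,4R]$. By avoiding countably many values of $\rho$, we ensure that $\sigma_t$ is never an integer once a positive loss has occurred.

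We show that the run passes through stages $k=0,\dots,N-1$. In stage $k$ the state $Y_t$ alternates between $-\delta x_k$ and $x_k$, while $\sigma_t\ge\Lambda^k$ and $\sigma_t\lambda_k\le2$. Stage $0$ begins at $t=1$.

Put $Q_l=\operatorname{gap}(x_k,x_l)+\sigma_t\lambda_l$. Then $Q_k\le2$. Lemma 2 gives $Q_l\ge3$ for $l\ne k$, because $\Lambda^{a-1}-6a\ge3$ for $a\ge2$. In the following comparisons, the constants in $O(\delta)$ may depend on $R$ and $T$.

- At $-\delta x_k$, the option $\mathrm{out}_l$ has score $\delta(-|x_k|^2+Q_l+O(\delta))$. All other options have nonnegative scores. Thus $\mathrm{out}_k$ is the unique optimum.
- At $x_k$, the options $\mathrm{back}_l$ and $\mathrm{next}_l$ have score $-|x_k|^2+Q_l+O(\delta)$. All other options have score at least $-O(\delta)$. Thus only $\mathrm{back}_k$ or $\mathrm{next}_k$ can be optimal.

At $x_k$, the score of $\mathrm{next}_k$ minus that of $\mathrm{back}_k$ is exactly
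$$\delta\operatorname{gap}(x_k,x_{k+1})(1-\sigma_t\lambda_k),$$
which is never zero. The policy therefore uses $\mathrm{back}_k$ until $\sigma_t>\Lambda^{k+1}$. It then uses $\mathrm{next}_k$ and enters stage $k+1$. Since $\sigma_t$ grows by at most $4$ per round trip, the stated bounds on $\sigma_t$ hold. The last stage continues to the horizon.

For $k<N-1$, the option $\mathrm{back}_k$ is used at least $(\Lambda^{k+1}-\Lambda^k-8)/4\ge\Lambda^{k+1}/5$ times. The total loss is at least $(N-1)/5$. Hence $T\,\mathrm{Reg}(T)/\Delta^2\ge c'N/R^2\asymp(\log T)^{1-2/K}$. ∎

Since $a_3=1/3$ and $a_4=1/2$, this proves the lower bound of Theorem 1 for $K=3,4$.

### 4.3. Five or More Objectives

In the previous construction the sphere must shrink before a direction can be reused. We now add slowly varying coordinates that make reuse possible without shrinking. The levels then advance like the digits of an odometer.

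**Proposition 2.** *For $K\ge5$ and all large $T$, we have $\mathcal E_K(T)\ge c_K(\log T)^{a_K}$.*

*Proof.* Take $q=\lfloor m/2\rfloor-1\ge1$ and $p=m-q$, so that $(p-1)(q+1)=\kappa$. Write $Y=(x,y)\in\mathbb R^p\times\mathbb R^q$. Set
$$A=10^4,\qquad P=48A,\qquad D=3P,\qquad \beta(i)=P\cdot16^i .$$
Let $\Lambda$ be a sufficiently large odd constant. Choose $R$ so that $N\asymp R^{\kappa+2}\asymp\log T$ and $\Lambda^N\le T$.

*The market.* Apply Lemma 1 with $\rho=2R$ to the following options. Unlisted coordinates are zero.

- The zero option, and the first decision, which has $y$-part $(P,\dots,P)$ and no loss.
- For each site $x'$ and each $0\le i<nn'$, an *outward option* of level $0$ and index $i$. It has $x$-part $x'$, $y_1$-part $-A/\beta(i)$, and loss $\Lambda^{-(i+1)n^q}$.
- For each site $x_{j,i}$, a *return option* of level $j$ and index $i$. It has $x$-part $-x_{j,i}$ and loss $\Lambda^{-(i+1)n^{q-j}}$. If $j\ge1$, its $y_j$-part is $-8/\beta(\lfloor i/n\rfloor)$. Its $y_{j+1}$-part is $P/\beta(i)$ if $j=0$, and $1/\beta(i)$ if $1\le j<q$.

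*The run.* For $0\le k<N$, epoch $k$ consists of the times $\Lambda^k\le t<\Lambda^{k+1}$. In this epoch put $b_j=\beta(i_{j-1})$ for $1\le j\le q$. The epoch is divided into two-step *trips*, each starting at $x=0$.

The level of a trip is the least $j<q$ with $y_{j+1}<b_{j+1}$, or $q$ if there is none. A trip of level $j$ takes an outward option of least score among those leading to $x_{j,i_j}$. It then takes the return option of that site. After the last epoch, continue with any optimal decisions.

We prove by induction that the prescribed decisions are optimal, and that each trip starts with
$$b_j/16-1\le y_j\le b_j+1\qquad(1\le j\le q).\tag{2}$$
This holds at $t=1$. It implies $b_j/32\le y_j\le2b_j$, even if $y_1$ is then lowered by at most $1$.

Let $\psi$ denote the score of an option without the contribution of $x$. An option of age $0$ has $\sigma_tg\le2$. An option of age $a\ge2$ has $\sigma_tg\ge\Lambda^{a-1}$, and hence
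$$\psi\ge\Lambda^{a-1}-2A\cdot16^a\ge D+2Da.\tag{3}$$
Among options of age at most $1$, return options have $\psi\ge-256$ and outward options have $\psi\ge-32A$. The zero option and the first decision have $\psi\ge0$.

*The outward step.* At $x=0$ the score is $\psi$. Outward options of age $0$ have $\psi\le2-A/32<-256$. Every minimizer is therefore an outward option of age at most $1$. Its score does not depend on its destination, so we may select the prescribed site. The step lowers $y_1$ by at most $16A/b_1=P/(3b_1)\le1/3$.

*The return step.* At $x=x_{j,i_j}$, the return option of a site $x'$ has score $-|x|^2+\operatorname{gap}(x,x')+\psi$. The prescribed option has gap $0$. If $j=0$, it has $\psi\le2P+2$. If $j\ge1$, then $y_j\ge b_j-1$, so it has $\psi\le-6+2+2=-2$.

Lemma 2 and (3) give the following lower bounds on $\operatorname{gap}+\psi$ for the other return options.

| Competing return option | Lower bound |
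|---|---|
| Age at least 2 | $D$ |
| Age at most 1, different direction | $D-256$ |
| Age at most 1, same direction, $j=0$ | $D$ |
| Age at most 1, same direction, $j\ge1$ | $-1$ |

The third row uses $\psi\ge0$ for level-$0$ returns. The fourth uses $i\ge i_j+n$, which gives $\beta(\lfloor i/n\rfloor)\ge16b_j$. In each case the prescribed option is better. All remaining options have score at least $-32A$, which exceeds $-R^2/4+2P+2$ for large $R$.

*Counting trips.* A trip changes each $y_j$ by at most $1$. It lowers $y_j$ only if $y_j\ge b_j$, and raises it only if $y_j<b_j$. Thus (2) persists throughout the epoch.

The epoch has $\nu=(\Lambda-1)\Lambda^k/2$ trips. Let $\nu_j$ of them have level $j$. The net increase of $y_j$ over the epoch is at most $2b_j$, and $b_j\le b:=P\cdot16^k$. Therefore
$$P\nu_0\le\tfrac13P\nu+8\nu_1+2b^2,\qquad \nu_j\le8\nu_{j+1}+2b^2\quad(1\le j<q).$$
It follows that $\nu\le C(\nu_q+b^2)$, with $C$ independent of $\Lambda$. For large $\Lambda$ we obtain $\nu_q\ge c'\Lambda^{k+1}$.

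In particular, a level-$q$ trip occurs. From then on, $y_j\ge b_j-1$ for all $j$ at the end of each trip of the epoch. Each $b_j$ grows by a factor of at most $16$ between epochs, so (2) holds when the next epoch begins. This completes the induction.

Each level-$q$ return in epoch $k$ has loss $\Lambda^{-(k+1)}$, so each epoch has loss at least $c'$. Hence $T\,\mathrm{Reg}(T)/\Delta^2\ge c''N/R^2\asymp(\log T)^{\kappa/(\kappa+2)}$. ∎

## 5. A Matching Performance Guarantee

Fix an infinite run and scale the rewards so that $\Delta=1$. All debts lie in a box of diameter $1$ with a corner at the origin. Hence $d\le1$, and every option satisfies $|s|^2+\gamma^2\le1$. We no longer use the auxiliary notation of Section 4.

### 5.1. Basic Estimates

Put $\ell_t=\tau_t\gamma_t$, and let $-f_t$ be the least score at time $t$. Since $(0,0)$ is a convex combination of options, $f_t\ge0$. For all $t$ and $u$,
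$$f_t+\langle Y_t,s_u\rangle+\tau_t\gamma_u\ge0,\quad\text{with equality if }u=t.\tag{4}$$

**Lemma 3.** *For all $n$, we have $|Y_n|^2+\Gamma_n^2\le n$ and $\sum_{t<n}\ell_t\le n/2$.*

*Proof.* Sum the relations $|Y_{t+1}|^2=|Y_t|^2-2f_t-2\ell_t+|s_t|^2$ and $\Gamma_{t+1}^2\le\Gamma_t^2+2\ell_t+\gamma_t^2$ over $t<n$. ∎

**Lemma 4.** *For all $n$, we have $f_n\le2K$.*

*Proof.* We follow Beretta et al. (2026). Since $\tau_t$ increases, (4) gives $f_{t+1}\le f_t+1$. It also gives $\langle Y_t-Y_a,s_t\rangle\le f_a-f_t$ for $a\le t$. Hence, for $a\le b\le n$,
$$|Y_n-Y_a|^2-|Y_b-Y_a|^2\le\sum_{t=b}^{n-1}(1+2f_a-2f_t).\tag{5}$$

Suppose $f_n>2K$. For $i=0,\dots,K$, let $t_i$ be the last time before $n$ with $f_{t_i}\le2i$. It exists because $f_0=0$. Then $f_{t_i}>2i-1$, the times $t_i$ increase, and $f_t\ge f_{t_i}$ on $[t_i,n]$.

Put $v_i=Y_n-Y_{t_i}$. Taking $a=b=t_i$ in (5) gives $|v_i|^2\le n-t_i$. Taking $a=t_j$ and $b=t_i$ with $j<i$ gives $2\langle v_i,v_j\rangle-|v_i|^2<-(n-t_i)$. Thus $K+1$ vectors in $\mathbb R^{K-1}$ have pairwise negative inner products, which is impossible. ∎

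For a power of two $n\ge2$, let
$$\varepsilon(n)=\frac1n\sum_{n/2\le t<n}\ell_t\le\frac12 .$$
The main step is to count the time scales on which this quantity is large.

**Proposition 3.** *For $0<\zeta\le1$ and $0<\varepsilon\le1/2$, at most $C_{K,\zeta}\,\varepsilon^{-(1+\kappa/2+\zeta)}$ powers of two $n\ge d^{-2}$ satisfy $\varepsilon(n)\ge\varepsilon$.*

*Proof of the upper bound in Theorem 1.* We may assume $\zeta\le1$. Lemma 3 gives $d\,\Gamma_{\lceil d^{-2}\rceil}\le\sqrt2$. Also $d\gamma_t\le\ell_t/t$ for $t\ge1$. By (1),
$$T\,\mathrm{Reg}(T)\le4+4\sum_{d^{-2}\le n\le2T}\varepsilon(n),$$
where the sum has $O(\log T)$ terms. By Proposition 3, its $i$th largest term is $O(i^{-1/\beta})$, where $\beta=1+\kappa/2+\zeta$. The sum is therefore $O((\log T)^{1-1/\beta})$, and $1-1/\beta\le a_K+\zeta$. ∎

### 5.2. Proof of Proposition 3

We arrange the time scales in a tree according to the directions in which the trajectory expands, and then bound the branching of the tree. The proof uses two geometric facts, Claims 1 and 2, which are stated and proved in Section 5.3.

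By monotonicity, we may assume that $\varepsilon$ is a sufficiently small power of $1/2$. Put $\theta=\varepsilon^2$. Constants $C$ depend only on $K$ and $\zeta$, and $X\lesssim X'$ means $X\le C\log^C(1/\varepsilon)X'$. Orthogonal projections are denoted by $\Pi$.

Take any $N\le\varepsilon^{-K^2}$ of the values $n$ being counted. Since $1+\kappa/2+\zeta<K^2$, it suffices to prove the bound for $N$.

**Step 1: Windows and weights.** Associate with each $n$ the *window* of times $W=[\theta n,n)$. Keep only every $J$th value of $n$, for a suitable $J=O(\log(1/\varepsilon))$. We may then assume that all windows start after $d^{-2}$, and that $t\le\theta u/2$ whenever $t$ lies in an earlier window than $u$. For $t\ge d^{-2}$, Lemma 3 gives $td\le\tau_t\le2td$. Such pairs therefore satisfy $\tau_t\le\theta\tau_u$.

Let $Z_W$ be the convex hull of the unit ball and the points $\pm Y_t$ with $t\le n$. These bodies increase with $W$. For $u\in W$ define
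$$\|s_u\|_W=\max_{y\in Z_W}\langle y,s_u\rangle,\qquad \mu_u=1+\ell_u+\|s_u\|_W .$$

We claim that the weights $\mu_u$ have average $\lesssim1$ on each window. Choose $m$ generators $y^1,\dots,y^m$ of $Z_W$ with largest absolute determinant. By Cramer's rule, $\|s_u\|_W\le\sum_i|\langle y^i,s_u\rangle|$. A generator in the unit ball contributes at most $1$. For a generator $\pm Y_t$, inequality (4) and Lemmas 3 and 4 give
$$\sum_{u\in W}|\langle Y_t,s_u\rangle|\le\langle Y_t,Y_n-Y_{\theta n}\rangle+2\sum_{u\in W}(f_t+\tau_t\gamma_u)\le2n+4Kn+4n\sum_{u\in W}\frac{\ell_u}{u}.$$
The last sum is at most $\log_2(1/\theta)$, which proves the claim.

**Step 2: The tree.** The root has depth $0$ and contains all windows. A node of depth $j\le m$ is a set of windows together with orthonormal vectors $e_1,\dots,e_j$, such that
$$\Pi_{e_i}Z_{W'}\subset CZ_W\quad\text{for all }i\le j\text{ and all }W,W'\text{ in the node}.\tag{6}$$
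Let $V\subset\mathbb R^m$ be the orthogonal complement of these vectors. By (6), $\Pi_VZ_W\subset CZ_W$.

If $j<m$, apply Claim 1 to the bodies $\Pi_VZ_W$ with parameter $\theta/C$. The resulting intervals are the children of the node, and each supplies a vector $e_{j+1}\in V$ satisfying (6). If $j=m$, then $V=\{0\}$, and the children are the individual windows. In both cases,
$$\Pi_VZ_W\subset\theta Z_{W'}\quad\text{if }W\text{ lies in an earlier child than }W'.\tag{7}$$

Next make the tree regular, working upward from the leaves. At each depth, keep the nodes whose number of children lies in the dyadic range that retains the most leaves, and trim them to equal size. This costs a factor $O(\log 2N)\lesssim1$ per depth.

Call a level $j$ *active* if its nodes now have at least two children. At each active level, delete the first child of every node. Let $n_j$ be the resulting number of children at depth $j$. Then $n_j=1$ at inactive levels, and
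$$N\lesssim\prod_{j=0}^m n_j .\tag{8}$$

For times $t,u$ in the same node of depth $j$, define
$$G^j(t,u)=f_t+\sum_{i=1}^j\langle e_i,Y_t\rangle\langle e_i,s_u\rangle=f_t+\langle Y_t,s_u\rangle-\langle\Pi_VY_t,s_u\rangle,$$
and put $G^{-1}=0$. These quantities have three properties.

- **(P1)** $|G^j(t,u)|\le C\mu_u$. This follows from (6) and Lemma 4.
- **(P2)** $G^j(t,u)\ge-\theta\mu_u$ if $t$ lies in an earlier child than $u$. This follows from (4), (7) and $\tau_t\le\theta\tau_u$.
- **(P3)** If $j$ is active, the average of $G^j(u,u)$ over any window is at most $-\varepsilon/2$.

To prove (P3), apply (7) with $W$ in the deleted first child. Since that body contains the unit ball, all remaining times satisfy $|\Pi_Vs_u|\le\theta\mu_u$. For a remaining window $W=[\theta n,n)$, telescoping $|\Pi_VY_u|^2$ gives
$$-2\sum_{u\in W}\langle\Pi_VY_u,s_u\rangle\le|Y_{\theta n}|^2+\sum_{u\in W}|\Pi_Vs_u|^2\lesssim\theta n .$$
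Now use $G^j(u,u)=-\ell_u-\langle\Pi_VY_u,s_u\rangle$ and $\sum_{u\in W}\ell_u\ge\varepsilon n$.

**Step 3: Successive refinement.** Let $H=\lceil K^2/\zeta\rceil$ and $\eta=\varepsilon^{1/H}$. Define $\chi(1)=0$, and $\chi(q)=q/2$ for $q\ge2$.

We perform $H+1$ rounds, during which some windows are discarded and the weights are increased. The numbers $n_j$ always refer to the tree of Step 2. After round $h$ we have a set $A_h$ of active levels with the following properties.

- For $j\in A_h$, the surviving times of each depth-$j$ node are partitioned into at most $M_j(h)$ *cells*.
- Times $t,u$ in the same level-$j$ cell satisfy $|G^j(t,u)|\le\eta^h\mu_u$.
- Each cell is contained in a cell of every smaller level in $A_h$.
- The weights have average $\lesssim1$ on each surviving window.

Initially $A_0$ contains all active levels, and each node is a single cell. By (P1), the properties hold after multiplying the weights by a constant.

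In round $h+1$, treat the levels $j\in A_h$ in increasing order. Let $i$ be the last level already admitted to $A_{h+1}$, or $-1$ if there is none. Call $q=j-i$ the *increment* of $j$. Let $\pi$ be the sum of $(q'-2)^+/2$ over the increments $q'$ of the levels already admitted in this round.

Inductively, the new level-$i$ cells cut each old level-$j$ cell into $\lesssim\eta^{-\pi}$ pieces. If $i=-1$, there is one piece. On each piece consider the matrix
$$B(t,u)=\frac{G^j(t,u)-G^i(t,u)}{2\eta^h\mu_u}.$$
It has rank at most $q$. Since $|G^i(t,u)|\le\eta^{h+1}\mu_u$ on the piece, its entries lie in $[-1,1]$. By (P2) and $\theta\le\eta^{h+1}$, we have $B(t,u)\ge-\eta$ whenever $t$ lies in an earlier child than $u$.

Apply Claim 2 to each piece, with the children as groups. This divides each depth-$j$ node into at most
$$M_j(h+1)\lesssim M_j(h)\,\eta^{-\pi-\chi(q)}\tag{9}$$
new cells. There are two cases.

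*If $n_j<2K(H+1)M_j(h+1)$, drop level $j$.* Nothing else changes.

*Otherwise, admit level $j$ to $A_{h+1}$.* Discard every child that is the first to meet some new cell. This removes at most a fraction $1/(2K(H+1))$ of the leaves of the tree. By Claim 2(i), surviving times satisfy
$$G^j(u,u)\ge-C\eta^{h+1}\mu_u.\tag{10}$$
By (P3), the window averages of $G^j(u,u)$ are negative. Together with (10), this shows that the window averages of $|G^j(u,u)|$ are $\lesssim\eta^{h+1}$. We may therefore replace $\mu_u$ by
$$C\big(\mu_u+|G^j(u,u)|/\eta^{h+1}\big)$$
and keep averages $\lesssim1$. With these weights, Claim 2(i) gives $|G^j(t,u)|\le\eta^{h+1}\mu_u$ in each new cell.

By Claim 2(ii), the intersection of an old level-$j$ cell with a surviving child meets $\lesssim\eta^{-\pi-(q-2)^+/2}$ new cells. Every old cell of a larger level lies in such an intersection. This is the inductive statement needed for the next level.

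**Step 4: Counting.** There are at most $K(H+1)$ discarding steps, so at least half of the windows survive. If a level were admitted in round $H+1$, then (10) and (P3) would give $\varepsilon\lesssim\varepsilon^{1+1/H}$. This is false for small $\varepsilon$.

Every active level $j$ is therefore dropped in some round $h_j+1\le H+1$. Since $\pi+\chi(q)\le K/2$, the dropping rule and (9) give
$$n_j\lesssim\eta^{-K/2}M_j(h_j).\tag{11}$$

Consider a round that admits $r$ levels, with increments $q_1,\dots,q_r$. Their sum is at most $K$. Suppose $b$ of them are at least $2$, so that $\sum_a(q_a-2)^+\le K-r-b$. The exponents in (9), summed over the admitted levels, equal
$$b+\sum_{a=1}^r(r-a+1)\frac{(q_a-2)^+}{2}.$$
This is $0$ if $b=0$. If $b\ge1$, it is at most
$$b+\frac{r(K-r-b)}2=1+\frac{r(K-1-r)}2+(b-1)\Big(1-\frac r2\Big)\le1+\frac\kappa2,$$
because $b\ge2$ forces $r\ge2$.

Multiplying over rounds $1,\dots,H$, and using (8) and (11), we obtain
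$$N\lesssim\eta^{-K^2/2-H(1+\kappa/2)}\le\varepsilon^{-(1+\kappa/2+\zeta/2)}.$$
The logarithmic factors are absorbed by $\varepsilon^{-\zeta/2}$. ∎

### 5.3. Two Geometric Claims

Constants in this subsection depend only on the dimension or the rank.

**Claim 1.** *Let $Z_1\subset\dots\subset Z_N$ be origin-symmetric convex bodies in a Euclidean space of dimension $v\ge1$, and let $0<\theta<1/2$. There are disjoint intervals of indices, containing at least $N/(C\log(1/\theta))$ indices in total, such that:*

*(i) each interval has a unit vector $e$ with $\Pi_eZ_l\subset CZ_k$ for all $k,l$ in the interval;*

*(ii) $Z_k\subset\theta Z_l$ whenever $k$ lies in an earlier interval than $l$.*

*Proof.* Let $r_i(Z)$ be the largest radius of a centered $i$-dimensional ball in $Z$. It is monotone in $Z$, and for an ellipsoid it is the $i$th longest semi-axis. By John's theorem (John 1948), each $Z$ has an ellipsoid $E$ with $E\subset Z\subset\sqrt vE$.

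Cut the indices greedily into maximal intervals over which some $r_i$ grows by a factor of at most $2$. Then every $r_i$ at least doubles from the start of one interval to the start of the next.

For (i), it suffices to take $k$ first and $l$ last in the interval. Choose $i$ with $r_i(Z_l)\le2r_i(Z_k)$. The $i$-dimensional subspace attaining $r_i(Z_k)$ meets the span of axes $i,\dots,v$ of the ellipsoid of $Z_l$ nontrivially. A unit vector $e$ in both satisfies $r_i(Z_k)e\in Z_k$, and $|\langle e,y\rangle|\le\sqrt v\,r_i(Z_l)$ for $y\in Z_l$. This proves (i).

For (ii), suppose that $Z^0\subset\dots\subset Z^v$ and that $r_i(Z^h)\le\vartheta\,r_i(Z^{h+1})$ for all $i$ and $h$. We show that $Z^0\subset C\vartheta Z^v$. Start with any $y_0\in Z^0$. Assume inductively that $y_h\in CZ^h$ and $|y_h|\le Cr_{h+1}(Z^h)$, and split $y_h$ along the axes of the ellipsoid of $Z^{h+1}$.

The component on the $h+1$ longest axes has length at most $C\vartheta\,r_{h+1}(Z^{h+1})$, so it lies in $C'\vartheta Z^{h+1}$. The remainder $y_{h+1}$ lies in $C'Z^{h+1}$ and has length at most $C'r_{h+2}(Z^{h+1})$. It is zero when $h+1=v$. Summing the components gives the inclusion.

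Taking $\vartheta=\theta/C$, we see that (ii) holds for intervals at least $J=O(\log(1/\theta))$ apart. Keep the residue class of intervals modulo $J$ that contains the most indices. ∎

**Claim 2.** *Let a finite set be divided into ordered groups, and let $0<\eta<1/2$. Let $B$ be a square matrix indexed by this set, with rank at most $q$ and entries in $[-1,1]$. Suppose that $B(t,u)\ge-\eta$ whenever the group of $t$ precedes that of $u$.*

*Put $L=C\log^3(1/\eta)$. The set can be partitioned into at most $L\eta^{-\chi(q)}$ cells with the following properties, where a group is called late if it is not the first group to meet any cell.*

*(i) If $t$ and $u$ share a cell and belong to late groups, then $B(u,u)\ge-C\eta$ and $|B(t,u)|\le C(|B(u,u)|+\eta)$. The case $t=u$ is included.*

*(ii) Each late group meets at most $L\eta^{-(q-2)^+/2}$ cells.*

*Proof.* Among the rows, choose a basis of the row space with largest volume. By Cramer's rule, $B(t,u)=\langle a_t,b_u\rangle$ with $a_t,b_u\in[-1,1]^q$.

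Make one cell from the indices with $|a_t|_\infty\le\eta$, and another from the remaining indices with $|b_t|_\infty\le\eta$. In these two cells $|B|\le q\eta$. Classify the other indices by the position $i$, the sign and the dyadic size of a coordinate of $a_t$ of largest absolute value.

Within each class, make one cell from the indices satisfying $|b_{t,i}|\ge2\sum_{l\ne i}|b_{t,l}|$. This covers the whole class when $q=1$. In this cell $B(t,u)/B(u,u)\in[1/6,6]$. If $u$ is in a late group, taking $t$ in the first group of the cell gives $B(u,u)\ge-6\eta$. Thus (i) holds here.

Every remaining index has a position $i'\ne i$ with $|b_{t,i'}|\ge|b_t|_\infty/(2q)$. Classify further by $i'$ and by the sign and dyadic size of $b_{t,i'}$. Within a class,
$$\hat B(t,u):=\frac{B(t,u)}{|a_{t,i}||b_{u,i'}|}=\phi_t+\psi_u+\langle y_t,v_u\rangle,$$
with bounded scalars $\phi_t,\psi_u$ and bounded vectors $y_t,v_u\in\mathbb R^{q-2}$. The denominators lie in $[\varrho,4\varrho]$ for some $\varrho\in[\eta^2/C,1]$ that is fixed on the class. Classify once more by the power of two $\xi$ such that
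$$\xi/2<|\hat B(t,t)|+\eta/\varrho\le\xi .$$
Then $\eta\le\xi\le C/\eta$, and there are $O(\log^3(1/\eta))$ classes in all.

Split each class according to which cube of diameter $\sqrt\xi/2$, in a fixed grid, contains $y_t-v_t$. This gives $O(\eta^{-(q-2)/2})$ parts. In each part, let $x$ be one of the values $y_t-v_t$. Completing the square gives
$$\hat B(t,u)=\Phi_t-\Psi_u-\tfrac12|y_t-x-v_u|^2,\tag{12}$$
where $\Phi_t=\phi_t+\frac12|y_t-x|^2$ and $\Psi_u=-\psi_u-\langle x,v_u\rangle-\frac12|v_u|^2$. In particular,
$$0\le\Phi_u-\Psi_u-\hat B(u,u)\le\xi/8.\tag{13}$$
Finally, split each part into $O(1/\eta)$ cells by sorting $\Phi_t$ into intervals of length $\xi/8$. The total number of cells is as stated.

For (i), let $u$ be in a late group, and let $t_0$ be a member of its cell from the first group meeting that cell. By (12) and (13),
$$-\eta/\varrho\le\hat B(t_0,u)\le\hat B(u,u)+\xi/4-\tfrac12|y_{t_0}-x-v_u|^2 .$$
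Since $\xi/4<\frac12(|\hat B(u,u)|+\eta/\varrho)$, this gives $\hat B(u,u)\ge-3\eta/\varrho$, and hence $B(u,u)\ge-12\eta$. It also gives $|y_{t_0}-x-v_u|=O(\sqrt\xi)$.

If $t$ is in the same cell and in a late group, it follows that $|v_t-v_u|=O(\sqrt\xi)$, and so $|y_t-x-v_u|=O(\sqrt\xi)$. By (12) and (13), $\hat B(t,u)=O(\xi)$. Therefore $|B(t,u)|\le C\varrho\xi\le C'(|B(u,u)|+\eta)$.

For (ii), let $u'$ lie in the same part and the same late group as $u$. The group of $t_0$ precedes that of $u'$, so
$$-\xi\le\hat B(t_0,u')\le\Phi_u-\Phi_{u'}+O(\xi).$$
By symmetry, $|\Phi_u-\Phi_{u'}|=O(\xi)$. A late group therefore meets $O(1)$ cells of each part. ∎

This completes the proof of Theorem 1.

## 6. Conclusion

In repeated markets with the utopia target and fixed $K\ge3$, the factor $\log T$ in the guarantee of Lyu et al. can be lowered to $(\log T)^{a_K+o(1)}$, and no smaller exponent is possible. Since $a_K\to1$, no exponent below $1$ is valid for every number of objectives, even without randomness.

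The upper bound uses only that $|w^*|$ and the diameter of the debt set are at most $\Delta$. It therefore also applies to the Frank–Wolfe method with step size $1/(t+1)$ for the minimum-norm point of any such polytope in $\mathbb R^K$.

Three questions remain open: whether the $o(1)$ in the exponent can be removed, whether $a_K$ is attained without ties for $K\ge5$, and whether the special form of revenue, pick-up distance and service score permits an exponent below $1/3$.
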